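# Linearly constrained global optimization and interrupted annealing

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected barrier diffusion of Parpas, Rustem and Pistikopoulos is implemented with a heuristic: from time to time the noise is switched off and the trajectory follows steepest descent. We determine when this is safe. We assume a compact feasible set, a fixed barrier parameter, and a penalized objective with nondegenerate critical points. The temperature is a logarithmic schedule, started low enough to preserve feasibility, multiplied by a prescribed profile that regularly returns to its peak. A single number $\rho$, computed from the profile, decides the outcome. The diffusion converges in probability to the global minima of every such problem if and only if $\rho=0$, and the classical cooling constant then suffices. Independent random interruptions have $\rho=0$, however frequent they are. Periodic interruptions have $\rho>0$, however rare they are, and for a suitable polynomial on a segment they drive the diffusion to its worst local minimum. Let $D$ be the largest depth of a well and $\Lambda$ the sum of the depths. For finite $\rho$, any cooling constant above $D+\rho\Lambda$ ensures that the global minimum is approached infinitely often, and that the error is asymptotically at most $\rho\Lambda$ outside a vanishing fraction of the annealing time. Both bounds are sharp in the worst case, for every periodic profile and every number of wells.

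**Keywords** Stochastic global optimization · Simulated annealing · Stochastic differential equations · Barrier methods · Large deviations · Ratchet effect

## 1 Introduction

Annealing methods are usually analyzed with a temperature that varies slowly. Implementations often switch the noise off to polish a candidate solution, and then switch it on again. We study the price of such interruptions for the problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1.1}
$$

where $f\in C^2(\mathbb R^n)$ and $A$ has full row rank. Parpas, Rustem and Pistikopoulos [11] approach (1.1) through the Stochastic Differential Equation (SDE)

$$
dX(t)=P[-\nabla f(X(t))+\mu X(t)^{-1}]\,dt+\sqrt{2T(t)}\,P\,dB(t). \tag{1.2}
$$

Here $P$ is the orthogonal projection onto $\ker A$, the inverse is taken componentwise, and $B$ is a Brownian motion. For a fixed barrier parameter $\mu>0$, the target is the global minimum of

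$$
w(x)=f(x)-\mu\sum_i\ln x_i .
$$

Convergence of annealing diffusions with $T(t)=c/\ln(2+t)$ and large $c$ goes back to [2, 7]. When the global minimizer is unique, the critical value of $c$ is the largest depth $D$ of the other wells. This was shown by Hajek [8] for Markov chains and by Holley, Kusuoka and Stroock [9] for diffusions. Later work has weakened the growth assumptions [5] and treated singular sets of minimizers [14], again with monotone cooling.

The authors of [11] report that their implementation occasionally sets $T(t)$ to zero. They support this with their Proposition 4.5, which concerns a single greedy phase. It does not say whether global convergence survives repeated greedy phases, and related work does not settle the matter. The intermittent diffusion of Chow, Yang and Zhou [3] alternates descent with noise that does not diminish, and is shown to find a good point with high probability. Kontoyiannis and Meyn [10] analyze exploration followed by one final descent. In physics, Reimann et al. [13] showed that an oscillating temperature creates a current in an asymmetric periodic potential. Our examples borrow this ratchet mechanism. We know of no earlier criterion for the convergence of interrupted annealing, nor of sharp bounds on its error or cooling constant.

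This paper provides all three. We multiply the logarithmic schedule by a profile $g(t)\in[0,1]$ and attach to $g$ a number $\rho\in[0,\infty]$. For an on/off profile, $\rho$ is the largest ratio of greedy time to noisy time that is sustained uniformly over polynomially long stretches. Under assumptions A1–A3 below (compactness, nondegenerate critical points, and regular returns of $g$ to its peak), we prove the following.

- If $\rho=0$, then $w(X(t))\to\min w$ in probability for every $c>D$. If $\rho>0$, this fails for some polynomial $f$ on a segment, for every small $\mu$ and every large $c$.
- Let $\Lambda$ be the sum of the depths. If $\rho<\infty$ and $c>D+\rho\Lambda$, then $\liminf w(X(t))=\min w$, and the error is asymptotically at most $\rho\Lambda$ for almost all of the annealing time.
- For a periodic profile, $\rho$ cannot be replaced by a smaller number in either bound.

A periodic interruption therefore does more than rescale the temperature. Even when only the best point visited is reported, it can multiply the required cooling constant by a factor that grows linearly with the number of wells.

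In Sect. 2 we define the process and give two basic estimates. In Sect. 3 we bound the probabilities of moving between wells. The main step is Lemma 3.1, which shows that interruptions raise the cost of a climb by a factor of at most $1+\rho$. Sect. 4 contains the convergence results and Sect. 5 the examples. The general plan of reducing the diffusion to a finite chain is that of Freidlin and Wentzell [6].

## 2 Interrupted SDE

Let $\Omega=\{x\mid Ax=b,\ x>0\}$. From now on $\nabla$ and $\Delta$ act along the affine hull of $\Omega$, and $B$ is a Brownian motion in $\ker A$. Then (1.2) becomes

$$
dX(t)=-\nabla w(X(t))\,dt+\sqrt{2T(t)}\,dB(t). \tag{2.1}
$$

We write $\mathcal A=T\Delta-\nabla w\cdot\nabla$ for the generator and $\Phi_t$ for the flow of $-\nabla w$. The following assumptions are in force throughout.

A1. The set $\Omega$ is nonempty, bounded and of positive dimension, and all critical points of $w$ in $\Omega$ are nondegenerate.

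A2. $T(t)=g(t)\epsilon(t)$. The *profile* $g:[0,\infty)\to[0,1]$ is measurable, and the *annealing clock* $S(t)=\int_0^t g$ tends to infinity. The function $\epsilon$ is positive and nonincreasing, and $\epsilon(t)\ln S(t)\to c\in(0,\infty)$.

A3. For every $\eta>0$ there is a $\tau\in(0,1)$ such that each time interval over which $S$ increases by $1/\tau$ contains an interval of length $\tau$ on which $g\ge1-\eta$.

If $S$ grows linearly, A2 allows $\epsilon(t)=c/\ln(2+t)$. Assumption A3 holds for on/off profiles whose noisy phases have lengths bounded below, and for continuous periodic profiles with maximum 1. The profile is deterministic. A random profile independent of $B$ is handled by conditioning.

Let $t(s)$ be the first time at which $S$ equals $s$. Define $\rho\in[0,\infty]$ by

$$
1+\rho=\sup_{L,\alpha>0}\ \limsup_{s\to\infty}\ \inf_{s\le u\le s+s^\alpha}\frac{t(u+L)-t(u)}{L}. \tag{2.2}
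$$

Three examples explain the definition.

1. If $g$ has period $p$ and mean $\bar g$, then $\rho=1/\bar g-1$. Indeed, the quotient in (2.2) is periodic in $u$ with mean $1/\bar g$, and it is constant when $L=\bar gp$.
2. Divide time into equal periods, and make each one greedy independently with a fixed probability less than 1. By the Borel–Cantelli lemma, every late window in (2.2) contains an uninterrupted stretch longer than $L$. Hence $\rho=0$ almost surely. Likewise $\rho=0$ for an on/off profile whose noisy phases have lengths tending to infinity, however slowly.
3. Let $g=0$ on every second unit interval of $[4^k,4^k+2^k]$, $k\ge1$, and $g=1$ elsewhere. The greedy phases have density zero, yet $\rho\ge1$.

We first check feasibility. Some restriction on the temperature is needed. On a half-line with $f=0$ and constant $T$, the solution is a rescaled Bessel process of dimension $1+\mu/T$, which reaches zero if $T>\mu$. We therefore do not rely on Proposition 2.2 of [11].

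**Lemma 2.1** *There is a constant $K$ such that $\Delta w$ and $w-\min w$ are both at most $K(1+|\nabla w|^2)$. If $\epsilon(t_0)\le1/(2K)$, the solution of (2.1) started at time $t_0$ from a point of $\Omega$ stays in $\Omega$, and $\sup_t\mathbb E\,w(X(t))<\infty$.*

*Proof* Fix $x^\circ\in\Omega$. Then

$$
\langle\nabla w(x),x-x^\circ\rangle=\langle\nabla f(x),x-x^\circ\rangle+\mu\sum_i x_i^\circ/x_i-\mu n .
$$

Hence $\sum_i1/x_i\le C(1+|\nabla w|)$, which gives both inequalities. For $T\le1/(2K)$ they imply

$$
\mathcal Aw\le\tfrac12-\tfrac12|\nabla w|^2\le1-(w-\min w)/(2K).
$$

The sublevel sets of $w$ are compact in $\Omega$, so Itô's formula and localization complete the proof. □

We always start the process at such a time $t_0$. The lemma also shows that the critical points lie in a compact set, so by A1 there are finitely many. Let $\nu$ be one more than their number.

**Lemma 2.2** *Fix $a<a'$ and $\delta\in(0,1)$. Let $\sigma\ge t(s)$ be a stopping time with $w(X(\sigma))\le a$. Given the past at $\sigma$, the probability that $w(X)$ reaches $a'$ before the clock has advanced by $4s^\delta$ is at most*

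$$
s^{-(a'-a)/c+\nu\delta+o(1)}\qquad(s\to\infty),
$$

*uniformly in $\sigma$ and $X(\sigma)$.*

*Proof* Suppose first that $[a,a']$ contains no critical value. Let $\eta\in(0,1)$, $\beta=(1-\eta)/\epsilon(t(s))$ and $F=e^{\beta(w-a)}$. After time $t(s)$,

$$
\mathcal AF\le\beta F\,[KT-(\eta-KT)|\nabla w|^2].
$$

For large $s$ this is nonpositive on $\{a\le w\le a'\}$ and at most $Kg$ on $\{w\le a\}$. Optional stopping bounds the probability by $(1+4Ks^\delta)e^{-\beta(a'-a)}$.

In general, delete small neighborhoods of the critical values from $[a,a']$. At most $\nu$ intervals remain, and they must be crossed in turn. Multiply their bounds using the strong Markov property. Then let $\eta$ and the deleted length tend to zero. □

For lower bounds we use *paths*. These are absolutely continuous curves in $\Omega$ that satisfy $\dot\varphi=-\nabla w(\varphi)+gv$ for some control $v$. The *cost* of a path is $\frac14\int g|v|^2\,dt$.

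**Lemma 2.3** *Fix $r>0$, and consider paths of bounded duration that lie in a fixed compact subset of $\Omega$ and cost at most $I$. Let such a path $\varphi$ start at a time $t_1$ with $s\le S(t_1)\le2s$. Given $X(t_1)=\varphi(t_1)$, the probability that $X$ stays within distance $r$ of $\varphi$ is at least $s^{-I/c-o(1)}$, uniformly over these paths.*

The proof is a standard use of Girsanov's theorem and is given in the Appendix.

One kind of path will be used repeatedly. Suppose that $t_2-t_1\le1$ and $S(t_2)-S(t_1)\ge\theta>0$. The *correction of $x$ to $x'$* is

$$
\varphi(t)=\Phi_{t-t_1}\Big(x+\frac{S(t)-S(t_1)}{S(t_2)-S(t_1)}(x'-x)\Big),\qquad t_1\le t\le t_2. \tag{2.3}
$$

It leads from $x$ to $\Phi_{t_2-t_1}(x')$. The flow is $C^1$ and $\Omega$ is convex, so the cost is $O(|x-x'|^2/\theta)$ for $x,x'$ in a fixed compact set. We reserve the letter $\tau$ for the constant of A3 with $\eta=1/2$, and call the corresponding intervals *active*.

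## 3 Transitions between wells

Let $z_1,\dots,z_N$ be the local minimizers, ordered so that the values $w_i=w(z_i)$ are nondecreasing. Let $h(i,j)$ be the infimum of $\max w$ over continuous curves from $z_i$ to $z_j$. Thus $h(i,i)=w_i$ and $h(i,j)\le\max\{h(i,l),h(l,j)\}$. The depths, their maximum and their sum are

$$
d_j=\min_{i<j}h(i,j)-w_j\quad(j\ge2),\qquad D=\max_j d_j,\qquad \Lambda=\sum_j d_j ,
$$

with $D=\Lambda=0$ if $N=1$. Induction on $j$ gives

$$
h(j,1)-w_j\le D. \tag{3.1}
$$

Let $\Omega_i$ be the basin of $z_i$ under $\Phi$. The basins are open, and their union is dense by the stable manifold theorem. Call $i\ne j$ *adjacent* if the closures of $\Omega_i$ and $\Omega_j$ meet in $\Omega$, and let $e(i,j)$ be the minimum of $w$ on the intersection. The intersection is invariant under $\Phi$, so this minimum is attained at a critical point.

For $i\ne j$, the number $h(i,j)$ is the least possible value of $\max e$ along a chain of adjacent indices from $i$ to $j$. Indeed, a curve is connected and is covered by the closures of the basins, so it yields a chain. Conversely, one can pass between adjacent basins arbitrarily near the minimizing point and descend on both sides.

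Without interruptions, the cheapest way to climb is to follow a gradient orbit backwards. This is impossible during a greedy phase. Instead we let the trajectory slide down the same orbit, recover the lost ground when the noise returns, and average over the starting position.

**Lemma 3.1** *Let $\rho<\infty$, let $i,j$ be adjacent, and let $\eta>0$. There are a neighborhood $O$ of $z_i$ and a point $y''\in\Omega_j$ with the following property. For each $\alpha\in(0,1)$ and all large $s$, there is a time $t_1\in[t(s),t(s+2s^\alpha)]$ such that every $x\in O$ is joined to $y''$ by a path that starts at $t_1$ and costs at most*

$$
(1+\rho)(e(i,j)-w_i)+\eta .
$$

*These paths have bounded duration and lie in a fixed compact set.*

*Proof* Fix $\kappa>1+\rho$. Let $z$ be a critical point at which $e(i,j)$ is attained, and choose $y\in\Omega_i$ and $y'\in\Omega_j$ close to $z$. Put $\psi(r)=\Phi_{-r}(y)$ for $r\le0$. Then

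$$
\psi'=\nabla w(\psi),\qquad\psi(-\infty)=z_i,\qquad\int_{-\infty}^0|\nabla w(\psi)|^2\,dr=w(y)-w_i .
$$

Let $O$ be a small ball about $z_i$. Choose $a_0\ge2\kappa$ such that $\psi(r)\in O$ for $r\le1-a_0$.

Let $L$ be large. By (2.2), for all large $s$ there is a $u\in[s,s+s^\alpha]$ with $t(u+L)-t(u)\le\kappa(L-1/\tau)$. Take an active interval $[t_1,t_2]\subset[t(u),t(u+1/\tau)]$. Set $t_3=t(u+L)$ and $L'=S(t_3)-S(t_2)$. Then $L'\ge L-1/\tau$ and $t_3-t_2\le\kappa L'$. Hence the function

$$
\zeta(t)=\int_{t_2}^t(2\kappa g-1)
$$

satisfies $\zeta(t_3)\ge\kappa L'$.

For $a\in[a_0,\kappa L']$, let $t_a$ be the first time after $t_2$ at which $\zeta=a$. Define

$$
\varphi_a(t)=\psi(\zeta(t)-a),\qquad t_2\le t\le t_a .
$$

This is a path with control $v=2\kappa\nabla w(\varphi_a)$. Its cost $I_a$ satisfies, by Fubini's theorem,

$$
\int_{a_0}^{\kappa L'}I_a\,da\le\kappa^2\int_{t_2}^{t_3}g(t)\int_{\zeta(t)}^\infty|\nabla w(\psi(\zeta(t)-a))|^2\,da\,dt=\kappa^2L'\,(w(y)-w_i).
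$$

We may therefore fix an $a$ with

$$
I_a\le\frac{\kappa^2L'}{\kappa L'-a_0}\,(w(y)-w_i). \tag{3.2}
$$

It remains to adjust the ends. On $[t_1,t_2]$, correct $x$ to $\psi(\tau-a)\in O$. This correction ends at $\psi(-a)=\varphi_a(t_2)$, and its cost is small if $O$ is small.

At the other end, $t_a-1\ge t_2$ because $a\ge2\kappa$. Moreover $0<\zeta(t_a)-\zeta(t_a-1)\le2\kappa$. The first inequality shows that the clock advances by at least $1/(2\kappa)$ on $[t_a-1,t_a]$. The second shows that $\varphi_a(t_a-1)=\Phi_r(y)$ with $0\le r\le2\kappa$, a point that is close to $z$ when $y$ is. On $[t_a-1,t_a]$, replace $\varphi_a$ by the correction of this point to $y'$. The cost is small, and the endpoint is $y''=\Phi_1(y')\in\Omega_j$.

Choose first $\kappa$ close to $1+\rho$, then $y$, $y'$ and $O$, then $a_0$, and finally $L$. The bound follows from (3.2). □

We now observe the diffusion on a coarse grid. Given $\eta>0$, choose a small $\gamma\in(0,\eta)$. Let $V_i$ be the component of $\{w<w_i+2\gamma\}$ that contains $z_i$, and put

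$$
U_i=\{x\in V_i\mid w(x)\le w_i+\gamma\},\qquad U=\bigcup_iU_i .
$$

We take $\gamma$ so small that $V_i\subset\Omega_i$ and, when $\rho<\infty$, that $V_i$ lies in the neighborhoods given by Lemma 3.1. Next choose $\delta\in(0,1/2)$ with $\nu\delta\le\gamma/(2c)$.

Starting from a large $u_0$, let $u_{k+1}=u_k+u_k^\delta$. Let $\sigma_k$ be the first time from $t(u_k)$ onwards at which $X\in U$, truncated at $t(u_k+u_k^\delta/3)$. Write $G_k=\{X(\sigma_k)\in U\}$. On $G_k$, let $J_k$ be the index with $X(\sigma_k)\in U_{J_k}$. Conditioning on the past at $\sigma_k$ is denoted by $\mathbb P_k$ and $\mathbb E_k$.

**Lemma 3.2** *If $u_0$ is large, then for every $k$ the following hold on $G_k\cap\{J_k=i\}$.*

(i) $\mathbb P_k\big(X\text{ leaves }V_i\text{ during }[\sigma_k,t(u_{k+2})]\big)\le u_k^{-\gamma/(3c)}$.

(ii) $\mathbb P_k(G_{k+1}^c)\le u_k^{-2}$.

(iii) $\mathbb P_k(G_{k+1},\,J_{k+1}=j)\le u_k^{-(h(i,j)-w_i-2\eta)/c}$ *for $j\ne i$.*

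(iv) $\mathbb P_k(G_{k+1},\,J_{k+1}=j)\ge u_k^{-((1+\rho)(e(i,j)-w_i)+2\eta)/c}$ *if $\rho<\infty$ and $i,j$ are adjacent.*

*Moreover, $\mathbb P(\bigcap_kG_k)\to1$ as $u_0\to\infty$.*

*Proof* To leave $V_i$ the process must reach the level $w_i+2\gamma$. To go from $U_i$ to $U_j$ it must reach $h(i,j)$. Thus (i) and (iii) follow from Lemma 2.2.

We claim that for each $M$ and all large $s$, on the event $\{w(X(t(s)))\le M\}$,

$$
\mathbb P\big(X\text{ misses }U\text{ during }[t(s),t(s+s^\delta/3)]\ \big|\ X(t(s))\big)\le s^{-3}. \tag{3.3}
$$

By Lemma 2.2, there is an $M'$ such that $w(X)$ exceeds $M'$ in this interval with probability at most $s^{-4}$. The compact set $\{w\le M'\}$ has arbitrarily fine finite nets in $\bigcup_i\Omega_i$. Starting from any of its points, make a correction to a net point during an active interval, and then follow the flow. This reaches the interior of $U$ in bounded time, at a cost of at most $c\delta/4$ if the net is fine enough. By Lemma 2.3 such an attempt succeeds with probability at least $s^{-\delta/2}$. There is room for a number of disjoint attempts proportional to $s^\delta$, so (3.3) follows.

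Lemma 2.2 and (3.3) give (ii). Lemma 2.1 and (3.3) give $\mathbb P(G_0)\to1$. Since $u_k\ge u_0+k$, the last assertion follows.

For (iv), apply Lemma 3.1 with $s=u_k+u_k^\delta/3$ and $\alpha=\delta/2$. By (i), $X(t_1)\in V_i$ with probability at least $1/2$. Extend the path by the flow until it is in the interior of $U_j$. It ends before $t(u_{k+1})$, and Lemma 2.3 bounds the probability of following it. Once in $U_j$, the process stays in $V_j$ until $t(u_{k+2})$ and satisfies $G_{k+1}$ with probability at least $1/2$, by Lemma 2.2 and (3.3). □

## 4 Convergence of the method

In this section $\rho<\infty$, and we normalize $w_1=0$. It is convenient to define $J_k$ on the whole probability space. At the first $k$ for which $G_k$ fails, set $J_k=J_{k-1}$, or $J_0=1$ if $k=0$. Afterwards, use independent randomness to let $J$ jump to adjacent states with the probabilities on the right of (iv). The jump probabilities of $J$ then always obey the bounds in (iii) and (iv).

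The process $J$ is neither homogeneous nor Markov, so we compare it with the least favorable chain that obeys these bounds. For a nonempty set of states $R$, an *$R$-forest* gives each state outside $R$ one outgoing edge, without creating a cycle.

For $v\ge0$, consider the classes of the equivalence relation "$i=j$ or $h(i,j)\le v$". Let $n_R(v)$ be the number of classes that miss $R$, and put

$$
\Lambda_R=\int_0^\infty n_R(v)\,dv-\sum_{i\notin R}w_i .
$$

Every $R$-forest has an edge leaving each class that misses $R$. Hence

$$
\sum_{(i,l)\in F}(h(i,l)-w_i)\ge\Lambda_R\quad\text{for every $R$-forest }F. \tag{4.1}
$$

Now contract $R$ to a point in the adjacency graph, and take a minimum spanning tree for the weights $e$. For every $v$, it has exactly $n_R(v)$ edges of weight greater than $v$. Orienting it towards $R$ gives an $R$-forest $F_R$ of adjacent pairs with

$$
\sum_{(i,l)\in F_R}(e(i,l)-w_i)=\Lambda_R. \tag{4.2}
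$$

An index $i\ge2$ is the smallest in its class exactly when $v<w_i+d_i$. Also, for $j\notin R$, the difference $n_R(v)-n_{R\cup\{j\}}(v)$ is the indicator of $v<h(j,R)$, where $h(j,R)=\min_{i\in R}h(j,i)$. Therefore

$$
\Lambda_{\{j\}}=\Lambda+w_j,\qquad\Lambda_R-\Lambda_{R\cup\{j\}}=h(j,R)-w_j\ge0. \tag{4.3}
$$

In particular, $\Lambda_R\le\Lambda$ if $1\in R$.

**Lemma 4.1** *There is a constant $C$, depending only on $N$, such that the following holds for large $s$. Let $1\in R$ and $j\notin R$. There is a function $\Gamma_j\ge0$ on the states, vanishing on $R$, such that whenever $s/2\le u_k\le2s$,*

$$
\mathbb E_k[\Gamma_j(J_{k+1})-\Gamma_j(J_k)]\le-\mathbf 1\{J_k=j\}\quad\text{on }\{J_k\notin R\}, \tag{4.4}
$$

*and*

$$
\max\Gamma_j\le s^{(h(j,R)-w_j+\rho\Lambda+C\eta)/c}. \tag{4.5}
$$

*If $R=\{1\}$, then for the same $k$,*

$$
\mathbb E_k\Gamma_j(J_{k+1})\le s^{-(w_j-\rho\Lambda-C\eta)/c}\quad\text{on }\{J_k=1\}. \tag{4.6}
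$$

*Proof* In (iii) and (iv), replace $u_k$ by $s$ and $2\eta$ by $3\eta$. Use the lower bound zero for nonadjacent pairs. This defines a compact box of arrays $(p(i,l))_{i\ne l}$, whose rows include all the jump probabilities in question. For $p$ in the box, consider the system

$$
\sum_lp(i,l)(\Gamma(i)-\Gamma(l))=\mathbf 1\{i=j\}\quad(i\notin R),\qquad\Gamma=0\text{ on }R. \tag{4.7}
$$

Write $p(F)$ for the product of $p$ over the edges of $F$. By the forest formula for the Green function [1, 12], the unique solution is

$$
\Gamma^p(i)=\frac{\sum\{p(F)\mid F\text{ is an }(R\cup\{j\})\text{-forest in which }i\text{ leads to }j\}}{\sum\{p(F)\mid F\text{ is an }R\text{-forest}\}}, \tag{4.8}
$$

where $j$ is understood to lead to itself. The denominator is at least $p(F_R)>0$.

Choose $p$ to maximize $\sum_i\Gamma^p(i)$, and let $\Gamma_j=\Gamma^p$. Suppose that some other admissible row $p'(i,\cdot)$ made the left side of (4.7) smaller than the right side. Substituting that row would change the solution by a positive multiple of the Green function with pole $i$, which would increase the sum. No such row exists, and this proves (4.4).

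Bound the numerator of (4.8) by (4.1) and the denominator by (4.2). Up to $C\eta/c$, the exponent of $s$ is at most

$$
\big((1+\rho)\Lambda_R-\Lambda_{R\cup\{j\}}\big)/c\le(\rho\Lambda+h(j,R)-w_j)/c .
$$

This gives (4.5).

Finally, take a $\{1,j\}$-forest in which $l$ leads to $j$. Adding the edge $(1,l)$ produces a $\{j\}$-forest. The same estimate therefore bounds the left side of (4.6), with exponent $((1+\rho)\Lambda-\Lambda_{\{j\}}+C\eta)/c$. Now use (4.3). □

**Proposition 4.2** *Assume A1–A3, $\rho<\infty$ and $c>D+\rho\Lambda$. Then, almost surely,*

$$
\liminf_{t\to\infty}w(X(t))=\min w, \tag{4.9}
$$

*and for every $\theta>0$,*

$$
\frac1{S(t)}\int_{t_0}^t\mathbf 1\{w(X(t'))>\min w+\rho\Lambda+\theta\}\,dS(t')\longrightarrow0. \tag{4.10}
$$

*Proof* Use Lemma 4.1 with $R=\{1\}$. The number $m$ of grid points in $[s,2s)$ is of order $s^{1-\delta}$. If $\eta$ is small, then so is $\delta$, and (3.1) and (4.5) give $\max\Gamma_j\le ms^{-\chi}$ for some $\chi>0$.

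Outside state 1, the function $\sum_j\Gamma_j$ has drift at most $-1$. The probability that $J$ avoids 1 at all $m$ steps is therefore $O(s^{-\chi})$, and so $J_k=1$ infinitely often. On $\bigcap_kG_k$ this gives $\liminf w(X(t))\le\gamma$. Let $u_0\to\infty$ and then $\eta\to0$ to obtain (4.9).

Summing (4.4) and (4.6) shows that the expected number of visits to $j$ in these $m$ steps is at most

$$
\max\Gamma_j+m\,s^{-(w_j-\rho\Lambda-C\eta)/c}.
$$

Take $\eta<\theta/2$ so small that $w_j>\rho\Lambda+C\eta$ whenever $w_j>\rho\Lambda$. On $\bigcap_kG_k$, call $k$ *bad* if $w_{J_k}>\rho\Lambda$ or if the event in Lemma 3.2(i) occurs. The expected proportion of bad indices in $[s,2s)$ is bounded by a negative power of $s$. These bounds are summable over dyadic $s$, so the proportion tends to zero almost surely.

If $k$ is not bad, then $w(X)\le\rho\Lambda+2\gamma$ on $[t(u_{k+1}),t(u_{k+2})]$. The grid steps within a dyadic window have comparable lengths. Hence (4.10) holds on $\bigcap_kG_k$, and we let $u_0\to\infty$. □

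For $\rho=0$ no exceptional times are needed. The argument compares orders of magnitude of probability flows across a cut, in the spirit of Connors and Kumar [4].

**Proposition 4.3** *Assume A1–A3, $\rho=0$ and $c>D$. Then $w(X(t))\to\min w$ in probability.*

*Proof* Let $\theta=(C+5)\eta$. Choose $\eta$ so small that $(D+(C+1)\eta)/c+\delta<1$ and that distinct values of $h$ differ by more than $(N+1)\theta$. Define

$$
a_i=w_i+\limsup_{k\to\infty}\frac{c\ln\mathbb P(J_k=i)}{\ln u_k}.
$$

Then $a_1\le0$. We claim that $a_i\le N\theta$ for every $i$.

Suppose not. List the $a_i$ in decreasing order, and let $Y$ be the set of states above the first gap of size at least $\theta$. Then $1\notin Y$. With $a=\min_{i\in Y}a_i$, we have $a_i\le a+N\theta$ on $Y$ and $a_i\le a-\theta$ outside $Y$. Let $v$ be the minimum of $h(i,j)$ over $i\in Y$ and $j\notin Y$, attained with $i=i_0$. Put

$$
Z=\{i\in Y\mid h(i,i_0)\le v\}.
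$$

We first bound the flow into $Z$. Let $i\in Z$ and $j\notin Z$. If $j\notin Y$, then $a_j\le a-\theta$ and $h(i,j)\ge v$. If $j\in Y$, then $h(i,j)>v$, and so $h(i,j)>v+(N+1)\theta$. In both cases $a_j-h(i,j)\le a-\theta-v$. By (iii), for large $k$,

$$
\mathbb P(J_k\notin Z,\ J_{k+1}\in Z)\le u_k^{(a-\theta-v+3\eta)/c}. \tag{4.11}
$$

Next we bound the length of a stay in $Z$. Let $l$ minimize $w_l$ over $Z$, and apply Lemma 4.1 with $R=Z^c$ and $s=u_k$. Every $j\in Z$ has $h(j,R)\le v$. Thus $\sum_{j\in Z}\Gamma_j$ has drift at most $-1$ on $Z$ and is bounded by $Ns^{(v-w_l+C\eta)/c}$. Let

$$
m=\lceil s^{(v-w_l+(C+1)\eta)/c}\rceil .
$$

By (3.1), $v-w_l\le h(l,1)-w_l\le D$. Hence the $m$ grid points preceding $u_k$ lie in $[s/2,s]$. Repeated use of Markov's inequality shows that the probability of staying in $Z$ throughout these steps decays faster than any power of $s$.

Summing (4.11) over the same steps, we obtain

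$$
\mathbb P(J_k=l)\le s^{(a-\theta-w_l+(C+4)\eta)/c+o(1)}.
$$

Thus $a_l\le a-\eta$, which contradicts $l\in Y$. The claim is proved.

Every positive $w_i=h(i,i)-h(1,1)$ exceeds $N\theta$, so $\mathbb P(J_k=i)\to0$ for all such $i$. Every large $t$ lies in some $[t(u_{k+1}),t(u_{k+2})]$. Lemma 3.2(i) therefore gives

$$
\limsup_{t\to\infty}\mathbb P(w(X(t))\ge2\gamma)\le1-\mathbb P\Big(\bigcap_kG_k\Big).
$$

Let $u_0\to\infty$ and then $\eta\to0$. □

## 5 Examples and lower bounds

All our examples have the feasible set $x_1+x_2=1$, $x\ge0$. We use arc length $y=\sqrt2\,x_1\in[0,\sqrt2]$ as the coordinate. The objective is a sawtooth. Its steep sides can be climbed while the noise is at its peak. Its gentle sides take so long to climb that they feel only the average temperature.

Let $g$ have $0<\rho\le\infty$. Fix $N\ge2$ and constants

$$
1<1+r<\lambda<\lambda'<\kappa<1+\rho .
$$

By (2.2) there are $L>0$ and $\alpha\in(0,1)$ such that, for arbitrarily large $s$, we have $t(u+L)-t(u)\ge\kappa L$ for all $u\in[s,s+s^\alpha]$. We call such a clock interval a *cold stretch*. If $t<t'$ and both $S(t)$ and $S(t')$ lie in one cold stretch, then

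$$
t'-t\ge\kappa\,(S(t')-S(t)-L). \tag{5.1}
$$

For a periodic profile we take $L=\bar gp$. Then (5.1) always holds, and $\alpha<1$ is arbitrary.

Put $\ell=1/(2N)$ and $d=a\ell$, where $a>0$ is small. Define a continuous piecewise linear function $f_0$ as follows.

- On $[0,1/4]$ it has slope $-d/2$, and $f_0(1/4)=0$.
- Then come $N-1$ teeth. Each has slope $1$ over a length $(1+r)d$, followed by slope $-a$ over a length $\ell$.
- After the last tooth it has slope $d/2$.

For small $a$ the teeth end before $5/4$. From left to right, the local minimum values are $0,rd,\dots,(N-1)rd$. Each well after the first has depth $d$, and $\max f_0=(N-1)rd+d$.

Round each corner in a short interval, so that the derivative changes monotonically there and has a simple zero. Let $f$ be a close polynomial approximation of the result in the $C^2$ norm. As $\mu\to0$, the barrier term tends to zero in $C^2[1/8,5/4]$. Outside that interval its derivative has the same sign as $f'$. Given a small $\xi>0$, we can therefore arrange that $|f-f_0|\le\xi$ and that the following hold for all sufficiently small $\mu$.

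- The critical points of $w$ are $N$ minima $z_1<\dots<z_N$ and $N-1$ maxima, all nondegenerate. Their positions, and the values of $w$ and $f$ at them, are within $\xi$ of the positions and values of the corners.
- On $[1/8,5/4]$ we have $|w'|\le1+\xi$.
- Each gentle side contains a closed interval of length $\ell-\xi$ on which $w'\le-(a-\xi)$.

A passage through one of these closed intervals from right to left will be called a *backward crossing*. We use the grid of Sect. 3, with $\gamma$ so small that the sets $V_i$ miss these intervals. A move from $U_i$ to $\Omega_{i-m}$ then requires $m$ backward crossings. Put

$$
p_k=u_k^{-\lambda d/c},\qquad q_k=u_k^{-\lambda'd/c}.
$$

**Lemma 5.1** *Let $a$, and then $\xi$, be sufficiently small. For any $c>0$, if $\gamma$ and $\delta$ are small and $u_0$ is large, the following hold on $G_k\cap\{J_k=i\}$.*

(a) *If $i<N$, then $\mathbb P_k(G_{k+1},\,J_{k+1}=i+1)\ge2p_k$.*

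(b) *If $[u_k,u_{k+2}]$ lies in a cold stretch, then the conditional probability of at least $m$ backward crossings during $[\sigma_k,\sigma_{k+1}]$ is at most $q_k^m$.*

*Proof* Choose $\eta_0>0$ with $(1+r)/(1-\eta_0)<\lambda$, and let $\tau_0$ be the corresponding constant in A3. Take $a$ so small that

$$
\lambda d<\tau_0,\qquad\kappa(\ell-\kappa aL)>\lambda'\ell. \tag{5.2}
$$

For (a), use an interval of length $\tau_0$ on which $g\ge1-\eta_0$. Move to the right at unit speed, from any point of $V_i$ to a fixed point just beyond the next maximum. Then follow the flow into $U_{i+1}$. The first part has length at most $(1+r)d+3\xi+\operatorname{diam}V_i$, so it fits in the interval. The cost is at most

$$
\frac{(2+\xi)^2}{4(1-\eta_0)}\big((1+r)d+3\xi+\operatorname{diam}V_i\big)<\lambda d .
$$

We conclude as in the proof of Lemma 3.2(iv).

For (b), let $a'=a-\xi$ and

$$
Z(t)=-\int_{t_0}^t\sqrt{2T}\,dB-\kappa a'S(t).
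$$

A backward crossing contains a time interval $[t,t']$ in which $X$ moves to the left by $\ell-\xi$ while its drift is at least $a'$. By (5.1),

$$
Z(t')-Z(t)\ge\ell-\xi+a'(t'-t)-\kappa a'(S(t')-S(t))\ge\ell-\xi-\kappa aL. \tag{5.3}
$$

With $\beta=\kappa a'/\epsilon(t(u_k))$, the process $e^{\beta Z}$ is a supermartingale after $t(u_k)$.

Start from any stopping time $\sigma\in[\sigma_k,t(u_{k+2})]$. Mark the times, up to $t(u_{k+2})$, at which $Z$ first reaches $Z(\sigma),Z(\sigma)-\xi,Z(\sigma)-2\xi,\dots$. The drift and the quadratic variation of $Z$ over this period are $O(u_k^\delta)$, so the expected number of marks is $O(u_k^\delta)$. If (5.3) occurs, then $Z$ rises by at least $\ell-2\xi-\kappa aL$ above its value at the last mark before $t$. Apply the maximal inequality at each mark. The probability of a backward crossing after $\sigma$ is at most

$$
O(u_k^\delta)\,e^{-\beta(\ell-2\xi-\kappa aL)}=u_k^{\delta-\kappa a'(\ell-2\xi-\kappa aL)/c+o(1)}.
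$$

By (5.2), this is at most $q_k$ when $\xi$ and $\delta$ are small. Applying the bound at the end of each successive crossing proves (b). □

**Proposition 5.2** *Let the profile satisfy A2 and A3 with $\rho>0$. Let $0<\rho'<\rho$, $N\ge2$ and $c_0>0$. There is a polynomial $f$ on the segment such that the following hold for all sufficiently small $\mu$.*

(a) *A1 holds, $w$ has $N$ local minimizers, and the worst of them, $z_N$, satisfies*

$$
w(z_N)-\min w\ge\rho'\Lambda,\qquad f(z_N)-\min f\ge\rho'(N-1)\,(\max f-f(z_N)).
$$

(b) *For every $c\ge c_0$ and every starting point, $X(t)\to z_N$ in probability along some sequence of times tending to infinity.*

(c) *If $g$ is periodic, then $X(t)\to z_N$ in probability as $t\to\infty$, for every $c\ge(1+\rho)D$ and every starting point.*

*Proof* Use the construction with $r\in(\rho',\rho)$. For small $\xi$, part (a) follows from the values of $f_0$.

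For (b), take $a$ so small that $\lambda'd<\alpha c_0$. For a cold stretch $[s,s+s^\alpha]$, let

$$
m=\lceil s^{(\lambda+\lambda')d/(2c)}\rceil .
$$

If $\delta$ is small and $s$ is large, the stretch contains $m+3$ consecutive grid points. On these, $mq_k\to0$ and $mp_k\to\infty$ as $s\to\infty$.

Work on $\bigcap_kG_k$, and discard events whose probabilities tend to zero. By Lemma 5.1(b) there is no backward crossing in the first $m$ steps, so $J$ does not decrease. By Lemma 5.1(a), $J$ reaches $N$ within these steps. If $k$ is the index reached at the end, then $X\in V_N$ on $[t(u_{k+1}),t(u_{k+2})]$ by Lemma 3.2(i). Letting $u_0\to\infty$ gives $\limsup_t\mathbb P(X(t)\in V_N)=1$. The set $V_N$ can be made arbitrarily small, so a diagonal argument proves (b).

For (c), note that $(1+\rho)D>\lambda'd$ when $\xi$ is small. We can thus choose $\alpha<1$ with $\lambda'd<\alpha c$. Every stretch is cold, so the preceding argument applies with any large final index $k$. □

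By (a), the value $f(z_N)$ comes arbitrarily close to the top of the range of $f$ as $N$ grows. The same $f$ serves for all small $\mu$, so a smaller fixed barrier parameter does not help.

One might hope to avoid the difficulty by recording the best point visited. The next result shows that, in the worst case, this requires the full cooling constant of Proposition 4.2.

**Proposition 5.3** *Let $g$ be a periodic profile satisfying A2 and A3. Let $0<\rho'<\rho$ and $N\ge2$. There is a polynomial $f$ on the segment such that, for all sufficiently small $\mu$, A1 holds, $w$ has $N$ local minimizers, and $\Lambda\ge(N-3/2)D$. Moreover, let*

$$
0<c\le D+\rho'\Lambda .
$$

*If $X(t_0)=z_N$, then the probability that $X$ ever enters the basin of the global minimizer tends to zero as $t_0\to\infty$.*

*Proof* Choose $r$ near 0, $\lambda$ near 1 and $\lambda'$ near $1+\rho$, so that

$$
E:=\lambda'+(N-2)(\lambda'-\lambda)>1+(N-1)\rho' .
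$$

All depths are within $2\xi$ of $d$. For small $\xi$ we therefore have $\Lambda\ge(N-3/2)D$ and $c<Ed$.

Take $u_0=S(t_0)+1$. By Lemma 2.2, (3.3) and Lemma 3.2(ii), with probability tending to one the process stays in $V_N$ until $\sigma_0$ and every $G_k$ occurs.

Let $Y_k=N-J_k$, with two stopping rules. If $X$ enters $\Omega_1$ during $[\sigma_k,\sigma_{k+1}]$, set $Y_{k+1}=N-1$ and stop. Otherwise, if $G_{k+1}$ fails, set $Y_{k+1}=Y_k$ and stop. Before stopping, Lemma 5.1 shows that $Y$ increases by $m$ with probability at most $q_k^m$. When $Y_k>0$, it decreases by one with probability at least $2p_k-q_k\ge p_k$.

Consider an excursion from 0 that begins at step $l$, and put $\omega=p_l/(4q_l)$. For large $u_0$ we have $\omega\ge2$. The ratio $p_k/q_k$ increases with $k$, so $\omega q_k\le p_k/4$ for $k\ge l$. While the excursion continues,

$$
\mathbb E_k\,\omega^{Y_{k+1}-Y_k}\le1-\frac{p_k}2+\sum_{m\ge1}\Big(\frac{p_k}4\Big)^m\le1 .
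$$

By optional stopping, the probability that an excursion begins at step $l$ and reaches $N-1$ is at most

$$
\omega^{-(N-1)}\sum_{m\ge1}(\omega q_l)^m\le2q_l\,\omega^{-(N-2)}=O(u_l^{-Ed/c}).
$$

Since $Ed/c>1$ and $u_l\ge u_0+l$, the sum over $l$ tends to zero as $u_0\to\infty$. □

We collect the consequences.

**Corollary 5.4** *For a profile satisfying A2 and A3, the following are equivalent.*

1. *$\rho=0$.*
2. *For every problem satisfying A1 and every $c>D$, $w(X(t))\to\min w$ in probability.*
3. *For every problem satisfying A1, this convergence holds for all sufficiently large $c$.*

*For a periodic profile with $\rho>0$, and for each $N\ge2$, Proposition 4.2 becomes false if $\rho$ is replaced by a smaller number, either in the condition on $c$ or in (4.10).*

*Proof* Proposition 4.3 shows that 1 implies 2, which implies 3. Proposition 5.2(b) shows that 3 implies 1. The condition on $c$ is sharp by Proposition 5.3. The bound (4.10) is sharp by Proposition 5.2(a) and (c), since $D+\rho\Lambda\ge(1+\rho)D$. □

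## 6 Conclusions

Under A1–A3, the greedy heuristic of [11] preserves convergence for all problems exactly when $\rho=0$. The overall share of greedy time does not decide the matter. A profile that is greedy in 99% of its periods, chosen independently, keeps the classical cooling constant. A profile that is greedy once in every million periods can lead to the worst local minimum, and can raise the constant needed to visit the global minimum from $D$ to nearly $D+\rho\Lambda$. Randomizing the interruptions, or letting the noisy phases lengthen without bound, removes both effects.

The results concern one trajectory in continuous time, with $\mu$ fixed and a profile that does not react to the trajectory. They do not cover the selection and restart rules that [11] also uses, and they do not identify the limiting weights of tied global minima. For $0<\rho<\infty$, we have not determined whether the bound $\rho\Lambda$ holds in probability at every large time, rather than in the averaged form (4.10).

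## Appendix

We prove Lemma 2.3. Let $\varphi$ be defined on $[t_1,t_2]$, with control $v$. Decrease $r$, if necessary, so that the closed $r$-neighborhood of the compact set lies in $\Omega$. Let $\mathcal E$ be the event that $|X-\varphi|<r$ on $[t_1,t_2]$.

Put $\theta=\sqrt{g/(2\epsilon)}\,v$. This function is deterministic and square integrable, so

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big\{\int_{t_1}^{t_2}\langle\theta,dB\rangle-\frac12\int_{t_1}^{t_2}|\theta|^2\,dt\Big\}
$$

defines a probability measure. Its relative entropy with respect to $\mathbb P$ is

$$
H=\frac12\int_{t_1}^{t_2}|\theta|^2\,dt\le\frac I{\epsilon(t_2)}=\Big(\frac Ic+o(1)\Big)\ln s .
$$

By Girsanov's theorem, $X$ has drift $-\nabla w(X)+gv$ under $\mathbb Q$. Thus

$$
X(t)-\varphi(t)=-\int_{t_1}^t\big(\nabla w(X)-\nabla w(\varphi)\big)\,dt'+\int_{t_1}^t\sqrt{2T}\,d\widetilde B,
$$

where $\widetilde B$ is a Brownian motion under $\mathbb Q$. The quadratic variation of the last term is $O(\epsilon(t_1))$, and $\nabla w$ is Lipschitz on the closed $r$-neighborhood. The inequalities of Doob and Gronwall give $\mathbb Q(\mathcal E)\to1$, uniformly over the paths.

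Finally, Jensen's inequality applied on $\mathcal E$ and on its complement yields

$$
H\ge\mathbb Q(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2 .
$$

Hence $\mathbb P(\mathcal E)\ge s^{-I/c-o(1)}$. □
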